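# Motzkin decomposability without convexity: a subdifferential characterization in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the proper lower semicontinuous functions on a Banach space whose epigraph is the sum of a compact set and a closed convex cone. Neither the function nor the compact set has to be convex. The criterion consists of a monotonicity-type inequality for Ioffe's approximate subdifferential and a bound on function values. For weakly lower semicontinuous functions it also characterizes decompositions with a weakly compact set, provided that the space is Asplund and the Fréchet subdifferential is used, or that the function is convex. This extends a theorem of Martínez-Legaz and Thibault on convex functions on $\mathbb R^n$ and shows that one of its three conditions is superfluous.

**Keywords:** Motzkin decomposition, nonconvex function, approximate subdifferential, Fréchet subdifferential, weak compactness.

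## 1 Introduction

Motzkin's representation of polyhedra [15] led the authors of [7] to study the sums of a compact convex set and a closed convex cone in $\mathbb R^n$, and the functions with such an epigraph. Both are called *Motzkin decomposable*. Martínez-Legaz and Thibault [13, Theorem 3] proved that a proper lower semicontinuous (lsc) convex function $f$ on $\mathbb R^n$ has this property if and only if some compact convex set $K\subset\operatorname{dom}f$ satisfies
$$\operatorname{cl}\operatorname{dom}f=K+0^+(\operatorname{cl}\operatorname{dom}f),\qquad f\text{ is bounded on }K,\qquad \partial f(K)=\operatorname{dom}f^*.$$
Other characterizations for convex sets in $\mathbb R^n$ use extreme points [8] or normal cones [12, Proposition 11]. Nonconvex compact components were introduced in [11, Definition 4], and sums of a compact set and a cone in Banach spaces appear in [5]. We know of no subdifferential characterization in either of these two situations.

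We remove both convexity and finite dimension from the theorem of [13]. A proper lsc function $f$ on a Banach space $X$ turns out to be Motzkin decomposable exactly when it is bounded on a compact set $K$ with the following property: whenever $x^*\in\partial f(x)$, some $k\in K$ satisfies
$$\langle x^*-y^*,\,x-k\rangle\ge0\qquad\text{for all }y^*\in\partial f(X).\tag{1}$$
Here $\partial$ is Ioffe's approximate subdifferential. Weakly compact components are also covered, for weakly lsc functions on Asplund spaces (with the Fréchet subdifferential) and for convex functions on any Banach space. For convex $f$, the first condition of [13] can be dropped and the third weakened to a density condition. For nonconvex $f$, the three conditions together are not sufficient, even in $\mathbb R^2$.

Necessity of (1) is in the spirit of known subdifferential formulas for infimal convolutions [16]. The main work is the converse. For $K$ a single point, it is an integration result of the type in [17].

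Section 2 collects the tools. Section 3 contains the characterization, its corollaries and examples limiting further extensions. Section 4 identifies the smallest compact component of a decomposable function on $\mathbb R^n$ whose epigraph contains no line.

## 2 Preliminaries

Let $X$ be a real Banach space with closed unit ball $\mathbb B$, and let $\tau$ be its norm or weak topology. On $X\times\mathbb R$ we use the corresponding product topology. We write $d_S$ for the distance to a set $S$, and $\sigma_A(v):=\sup_{a\in A}\langle a,v\rangle$ for a nonempty $A\subset X^*$. The function $f:X\to\mathbb R\cup\{+\infty\}$ is always **proper and $\tau$-lsc**, and $f^*$ is its conjugate.

**Definition 1.** The function $f$ is *$\tau$-M-decomposable* if $\operatorname{epi}f=C+P$ for a $\tau$-compact set $C$ (a *compact component*) and a closed convex cone $P\ni0$ (a *conic component*).

Closed convex hulls of $\tau$-compact sets are $\tau$-compact, by the theorems of Mazur and Krein. Hence $C$ can be taken convex when $f$ is convex, and Definition 1 agrees with [7] in that case.

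We need the following observation.

**(U)** If a $\tau$-lsc function $g$ satisfies $g>\beta$ on a $\tau$-compact set $Q$, then $g>\beta$ on $\{d_Q\le\rho\}$ for some $\rho>0$.

Otherwise $g(q_j+b_j)\le\beta$ with $q_j\in Q$ and $\|b_j\|\to0$, and then $g\le\beta$ at any $\tau$-cluster point of $(q_j)$.

We use three subdifferentials, all empty outside $\operatorname{dom}f$. First, $x^*\in\partial_cf(x)$ means that $x$ is a global minimizer of $f-x^*$. Second, $x^*$ belongs to the Fréchet subdifferential $\partial_Ff(x)$ if $f(x+h)\ge f(x)+\langle x^*,h\rangle+o(\|h\|)$.

For the third, let $\psi$ be Lipschitz on a Banach space $Y$. A functional $\zeta$ belongs to $\partial_A\psi(w)$ if, for each finite-dimensional subspace $L\subset Y$ and each $\varepsilon>0$, there are $u\in Y$ with $\|u-w\|\le\varepsilon$ and $\eta\in Y^*$ such that
$$|\langle\eta-\zeta,h\rangle|\le\varepsilon\|h\|,\qquad \langle\eta,h\rangle\le\liminf_{t\downarrow0}\frac{\psi(u+th)-\psi(u)}t\qquad(h\in L).\tag2$$
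For Lipschitz functions, $\partial_A$ contains $0$ at local minimizers, satisfies $\partial_A(\psi_1+\psi_2)\subset\partial_A\psi_1+\partial_A\psi_2$, and agrees with $\partial_c$ in the convex case [9]. Ioffe's approximate subdifferential (the $G$-nucleus of [9]) is
$$\partial_If(x):=\{x^*:(x^*,-1)\in\lambda\,\partial_Ad_{\operatorname{epi}f}(x,f(x))\text{ for some }\lambda>0\}.$$
On $\mathbb R^n$ it is the usual limiting subdifferential.

We work in any one of the following settings.

- **(I)** $X$ is any Banach space, $\tau$ is the norm topology, and $\partial=\partial_I$.
- **(II)** $X$ is an Asplund space (for instance a reflexive one), $\tau$ is either topology, and $\partial=\partial_F$.
- **(III)** $X$ is any Banach space, $f$ is convex, $\tau$ is either topology, and $\partial=\partial_c$.

In each of them the following two properties hold.

**(P1)** $\partial_cf(x)\subset\partial f(x)$ for all $x$.

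**(P2)** Let $\varphi$ be convex and Lipschitz, let $z_0\in\operatorname{dom}f$ be a local minimizer of $f+\varphi$, and let $\varepsilon>0$. Then there are $z,z'\in z_0+\varepsilon\mathbb B$, $z^*\in\partial f(z)$ and $u^*\in\partial_c\varphi(z')$ with $|f(z)-f(z_0)|\le\varepsilon$ and $\|z^*+u^*\|\le\varepsilon$.

In (II) and (III), (P1) is obvious, while (P2) is the fuzzy sum rule [14, Theorem 2.33] and the Moreau–Rockafellar rule, respectively. In (I), exact penalization makes $(z_0,f(z_0))$ a local minimizer of $(z,r)\mapsto r+\varphi(z)+\lambda d_{\operatorname{epi}f}(z,r)$ for large $\lambda$. The rules for $\partial_A$ then give $0\in\partial f(z_0)+\partial_c\varphi(z_0)$, which yields both properties.

Throughout, we put
$$\Gamma:=\partial f(X),\qquad p:=\sigma_\Gamma .$$
The next two lemmas are standard in nature, and the second is a form of Zagrodny's mean value inequality [18]. We prove them to cover all three settings.

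**Lemma 2.** *Let $\varphi$ be convex and Lipschitz, $Q$ be convex and $\tau$-compact, $w\in Q\cap\operatorname{dom}f$ and $\rho>0$. There is $\lambda>0$ with the following property. For each $\varepsilon>0$ there exist $z_0\in X$, points $z,z'\in z_0+\varepsilon\mathbb B$, and functionals $z^*\in\partial f(z)$, $u^*\in\partial_c\varphi(z')$, $v^*\in\partial_c(\lambda d_Q)(z')$ such that*
$$d_Q(z_0)<\rho,\qquad (f+\varphi)(z_0)\le(f+\varphi)(w),\qquad\|z^*+u^*+v^*\|\le2\varepsilon .$$
*In particular, $\Gamma\ne\emptyset$.*

**Proof.** The function $g:=f+\varphi$ is $\tau$-lsc, hence bounded below on $Q$. By (U), after decreasing $\rho$, it is bounded below on $U:=\{d_Q\le\rho\}$. Choose $\lambda>0$ with $\inf_Ug+\lambda\rho>g(w)$.

Ekeland's principle gives $z_0\in U$ that minimizes $g+\lambda d_Q+\varepsilon\|\cdot-z_0\|$ over $U$ and satisfies $g(z_0)+\lambda d_Q(z_0)\le g(w)$. Thus $d_Q(z_0)<\rho$, so $z_0$ is interior to $U$. Apply (P2) to $\varphi+\lambda d_Q+\varepsilon\|\cdot-z_0\|$ and use the convex sum rule. ∎

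**Lemma 3.** *For all $u\in\operatorname{dom}f$ and $v\in X$, one has $f(v)\le f(u)+p(v-u)$. Equivalently, $\operatorname{epi}f+\operatorname{epi}p\subset\operatorname{epi}f$.*

**Proof.** We may assume $e:=v-u\ne0$. Take a real $r<f(v)-f(u)$ and $\ell\in X^*$ with $\langle\ell,e\rangle=r$. Choose $\rho>0$ such that $f-\ell>(f-\ell)(u)$ on $v+3\rho\mathbb B$. Apply Lemma 2 with $\varphi=-\ell$, $Q=[u,v]$, $w=u$ and $\varepsilon<\rho$.

Then $\|z_0-v\|>3\rho$, so $\|z'-v\|>2\rho>d_Q(z')$. A nearest point of $Q$ to $z'$ therefore differs from $v$. Hence $d_Q(z'+te)\le d_Q(z')$ for small $t>0$, and $\langle v^*,e\rangle\le0$. It follows that
$$p(e)\ge\langle z^*,e\rangle\ge r-2\varepsilon\|e\|.$$
Let $\varepsilon\downarrow0$ and then $r\uparrow f(v)-f(u)$. ∎

The following minimum principle is modelled on the multidirectional mean value inequality of Clarke and Ledyaev [2]. When $K$ and $A$ are singletons, it is a subdifferential test for optimality as in [10].

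**Lemma 4.** *Let $K\subset X$ be nonempty, convex and $\tau$-compact, and let $A\subset X^*$ be nonempty and finite. Assume that*
$$\max_{k\in K}\langle z^*-y^*,z-k\rangle\ge0\qquad\text{for all }(z,z^*)\in\operatorname{gph}\partial f,\ y^*\in\operatorname{co}A.$$
*Then, for each $x\in X$, the function $g:=f+\sigma_A(x-\cdot)$ attains its infimum over $X$ at a point of $K$.*

**Proof.** The function $g$ attains its minimum over $K$, possibly $+\infty$. Suppose that $g(w)<\min_Kg$ for some $w$. Choose $\eta>0$ and $\beta\in\mathbb R$ with
$$g(w)+\eta d_K(w)<\beta<\min_Kg.$$
By (U), there is $\rho>0$ such that $g>\beta$ on $\{d_K\le\rho\}$.

Apply Lemma 2 to $\varphi:=\sigma_A(x-\cdot)+\eta d_K$ and the $\tau$-compact convex set $Q:=\operatorname{co}(K\cup\{w\})$, with $\varepsilon\le1$. Since $g(z_0)<\beta$, we have $d_K(z_0)>\rho$. Put $\psi:=\eta d_K+\lambda d_Q$. The convex sum rule provides $y^*\in\operatorname{co}A$ and $s^*\in\partial_c\psi(z')$ with $\|z^*-y^*+s^*\|\le2\varepsilon$. Note that $\|s^*\|\le\eta+\lambda$.

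Every $k\in K$ satisfies $\psi(k)=0$ and $\|z-k\|\le R:=\operatorname{diam}Q+\rho+1$. Therefore
$$\begin{aligned}\langle z^*-y^*,z-k\rangle&\le\langle s^*,k-z'\rangle+2\varepsilon(\eta+\lambda)+2\varepsilon R\\&\le-\psi(z')+2\varepsilon(\eta+\lambda+R)\\&\le-\eta(\rho-\varepsilon)+2\varepsilon(\eta+\lambda+R).\end{aligned}$$
The numbers $\eta,\rho,\lambda,R$ do not depend on $\varepsilon$. For small $\varepsilon$ the last expression is negative, contrary to the assumption. ∎

## 3 Subdifferential characterization without convexity

**Theorem 5.** *Let $f$ be proper and $\tau$-lsc. In each of the settings (I)–(III), the following are equivalent.*

*(a) $f$ is $\tau$-M-decomposable.*

*(b) There is a $\tau$-compact set $K\subset X$, on which $f$ is bounded, such that for every $(x,x^*)\in\operatorname{gph}\partial f$ some $k\in K$ satisfies (1).*

*(c) There are a $\tau$-compact set $K\subset X$ and $\mu\in\mathbb R$ such that for every $(x,x^*)\in\operatorname{gph}\partial f$ some $k\in K$ satisfies both (1) and $f(x)+\langle x^*,k-x\rangle\le\mu$.*

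*Moreover:*

*(i) Under (c), one has $\partial f(X)=\partial f(K)=\operatorname{dom}f^*$ and*
$$\operatorname{epi}f=\{(k,r):k\in K,\ f(k)\le r\le\mu\}+\operatorname{epi}p.\tag3$$
*The only conic component is $\operatorname{epi}p$.*

*(ii) The sets $K$ satisfying (b) are exactly the projections onto $X$ of the compact components.*

*(iii) A nonempty convex $\tau$-compact set $K$ on which $f$ is bounded satisfies (b) if and only if*
$$\max_{k\in K}\langle x^*-y^*,x-k\rangle\ge0\qquad\text{for all }(x,x^*)\in\operatorname{gph}\partial f,\ y^*\in\partial f(X).\tag4$$

**Proof.** Since $x^*\in\Gamma$, condition (1) is the same as
$$p(x-k)=\langle x^*,x-k\rangle.\tag5$$

**(a) ⇒ (b).** Let $\operatorname{epi}f=C+P$ and let $K$ be the projection of $C$ onto $X$. The function $f$ is bounded above on $K$ because $C\subset\operatorname{epi}f$. It is bounded below on $K$ by lower semicontinuity.

Fix $(x,x^*)\in\operatorname{gph}\partial f$ and put $w:=(x,f(x))$ and $\zeta:=(x^*,-1)$. We claim that some $c\in C$ satisfies
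$$e:=w-c\in P\qquad\text{and}\qquad\langle\zeta,e'-e\rangle\le0\quad\text{for all }e'\in P.\tag6$$

In (II) and (III), take any $c\in C$ with $w-c\in P$. Write $(h_1,h_2):=e'-e$. For $t\in(0,1]$ we have $w+t(e'-e)\in c+P\subset\operatorname{epi}f$, so $f(x+th_1)-f(x)\le th_2$. This gives $\langle x^*,h_1\rangle\le h_2$, as required.

In (I), write $\zeta=\lambda\zeta_0$ with $\lambda>0$ and $\zeta_0\in\partial_Ad(w)$, where
$$d:=d_{\operatorname{epi}f}=\min_{c\in C}d_P(\cdot-c).$$
For each pair $i=(L,\varepsilon)$, take $u_i$ as in (2) and $c_i\in C$ with $d(u_i)=d_P(u_i-c_i)$. The convex function $d_P(\cdot-c_i)$ majorizes $d$ and agrees with it at $u_i$. Hence (2) gives
$$\langle\zeta_0,h\rangle\le\varepsilon\|h\|+d_P(u_i-c_i+h)-d_P(u_i-c_i)\qquad(h\in L).$$
Direct the pairs by increasing $L$ and decreasing $\varepsilon$, and let $c$ be a cluster point of $(c_i)$. Then $d_P(w-c)=d(w)=0$, and $\langle\zeta_0,h\rangle\le d_P(w-c+h)$ for every $h$. Taking $h=e'-e$ proves (6).

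Since $P$ is a cone, (6) means that $\langle\zeta,e\rangle=0$ and that $\zeta\le0$ on $P$. The latter conclusion applies to $(y^*,-1)$ for every $y^*\in\Gamma$, so $P\subset\operatorname{epi}p$. Writing $c=(k,r)$, we obtain
$$\langle x^*,x-k\rangle=f(x)-r\ge\langle y^*,x-k\rangle\qquad(y^*\in\Gamma).\tag7$$
This proves (b).

If $e\in\operatorname{epi}p$, Lemma 3 gives $w+te\in C+P$ for all $t>0$. Dividing by $t$ and letting $t\to\infty$ yields $e\in P$. Thus $P=\operatorname{epi}p$.

**(b) ⇒ (c).** By (5) and Lemma 3,
$$f(x)+\langle x^*,k-x\rangle=f(x)-p(x-k)\le f(k).$$
So (c) holds with the same $K$ and $\mu:=\sup_Kf$.

**(c) ⇒ (a).** The set $\widehat K:=\operatorname{cl}\operatorname{co}K$ is nonempty and $\tau$-compact, and it satisfies (4).

*Step 1: the range of $\partial f$ is convex.* This step uses only (4) for $\widehat K$. Since $\widehat K$ is bounded, the inequality in (4) extends to every $y^*$ in the norm closure $\operatorname{cl}\Gamma$. For such $y^*$, Lemma 4 with $A=\{y^*\}$ shows that $f-y^*$ has a global minimizer. By (P1),
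$$\operatorname{cl}\Gamma\subset\Gamma\cap\operatorname{dom}f^*.$$
Conversely, let $y^*\in\operatorname{dom}f^*$. Then $f-y^*$ is bounded below, and Ekeland's principle with (P2) gives $d_\Gamma(y^*)\le2\varepsilon$ for every $\varepsilon>0$. Hence $\Gamma=\operatorname{dom}f^*$, which is convex. Consequently Lemma 4 applies to $\widehat K$ and every nonempty finite subset of $\Gamma$.

*Step 2: finitely many slopes.* Fix $x\in\operatorname{dom}f$. For a nonempty finite $A\subset\Gamma$, let $T_A$ be the set of pairs $(z,k)\in\widehat K\times K$ such that, for all $a,a'\in A$,
$$f(z)+\langle a,x-z\rangle\le f(x),\tag8$$
$$f(z)+\langle a,k-z\rangle\le\mu,\qquad\langle a-a',z-k\rangle=0.\tag9$$
This set is compact for $\tau\times\tau$. We show that it is nonempty by shrinking $A$ towards its barycenter $b$, a device reminiscent of the Arrow–Barankin–Blackwell density argument [1].

For $\theta\in(0,1)$, put $A_\theta:=(1-\theta)A+\theta b\subset\Gamma$. By Lemma 4, the function $f+\sigma_{A_\theta}(x-\cdot)$ has a global minimizer $z_\theta\in\widehat K$. Comparison with its value at $x$ gives
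$$f(z_\theta)+\langle(1-\theta)a+\theta b,\,x-z_\theta\rangle\le f(x)\qquad(a\in A).\tag{10}$$

By (P2), there are $z_j\to z_\theta$ in norm, $z_j^*\in\partial f(z_j)$ and $a_j\in\operatorname{co}A$ with
$$\|z_j^*-(1-\theta)a_j-\theta b\|\to0 .$$
Let $k_j\in K$ be associated with $(z_j,z_j^*)$ by (c), and put $v_j:=z_j-k_j$. The sequence $(v_j)$ is bounded. By (5), $p(v_j)$ is finite and
$$p(v_j)=\langle z_j^*,v_j\rangle\le(1-\theta)p(v_j)+\theta\langle b,v_j\rangle+o(1).$$
Thus $\limsup_j\,[p(v_j)-\langle b,v_j\rangle]\le0$. The bracket is the arithmetic mean of the nonnegative numbers $p(v_j)-\langle a,v_j\rangle$, $a\in A$. Therefore
$$p(v_j)-\langle a,v_j\rangle\to0\qquad\text{for each }a\in A.$$

Condition (c) also gives $f(z_j)-p(v_j)\le\mu$. Hence, if $k_\theta\in K$ is a $\tau$-cluster point of $(k_j)$, the pair $(z_\theta,k_\theta)$ satisfies (9). Now let $\theta\downarrow0$. By (10) and the boundedness of $\widehat K$, any cluster point of $(z_\theta,k_\theta)$ satisfies (8) as well as (9). So $T_A\neq\emptyset$.

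*Step 3: all slopes.* Since $T_{A\cup A'}\subset T_A\cap T_{A'}$, compactness gives a pair $(z,k)$ belonging to every $T_A$. By (8),
$$f(z)+p(x-z)\le f(x),$$
and in particular $z\in\operatorname{dom}f$. By (9), the number $\gamma:=\langle a,k-z\rangle$ is independent of $a\in\Gamma$, and $f(z)+\gamma\le\mu$. It follows that
$$p(k-z)=\gamma,\qquad p(x-z)=p(x-k)+\gamma .$$
Lemma 3 gives $f(k)\le f(z)+\gamma$. We have thus found $k\in K$ with
$$f(k)\le\mu\qquad\text{and}\qquad f(k)+p(x-k)\le f(x).\tag{11}$$

As $x\in\operatorname{dom}f$ was arbitrary, (11) proves the inclusion "$\subset$" in (3). Lemma 3 gives the opposite inclusion. The first summand in (3) is $\tau$-compact, because $f$ is $\tau$-lsc and bounded below on $K$. This proves (a).

**The additional assertions.** Let $y^*\in\Gamma$, and let $x$ be a global minimizer of $f-y^*$, which exists by Step 1. The point $k$ in (11) is then a global minimizer too, so $y^*\in\partial f(K)$. This completes (i).

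For (ii), we proved that the projection of any compact component satisfies (b). Conversely, under (b), the component in (3) with $\mu=\sup_Kf$ projects onto $K$.

For (iii), (b) clearly implies (4). If (4) holds, Step 1 shows that $\Gamma$ is convex. For fixed $(x,x^*)$, the function $(k,y^*)\mapsto\langle x^*-y^*,x-k\rangle$ is affine in each variable and $\tau$-continuous in $k$ on the $\tau$-compact convex set $K$. The minimax theorem [6] gives
$$\max_{k\in K}\inf_{y^*\in\Gamma}\langle x^*-y^*,x-k\rangle=\inf_{y^*\in\Gamma}\max_{k\in K}\langle x^*-y^*,x-k\rangle\ge0,$$
which is (b). ∎

The first corollary contains [13, Theorem 3] and strengthens it already in $\mathbb R^n$.

**Corollary 6.** *Let $f$ be a proper lsc convex function on a Banach space, and let $\tau$ be the norm or weak topology. Then $f$ is $\tau$-M-decomposable if and only if it is bounded on some convex $\tau$-compact set $K$ such that $\partial_cf(K)$ is norm dense in $\partial_cf(X)$. Every such $K$ automatically satisfies*
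$$\partial_cf(K)=\operatorname{dom}f^*\qquad\text{and}\qquad\operatorname{cl}\operatorname{dom}f=K+0^+(\operatorname{cl}\operatorname{dom}f).$$

**Proof.** We use setting (III). For necessity, project a convex compact component and apply (i) and (ii) of Theorem 5.

Conversely, monotonicity of $\partial_cf$ gives the inequality in (4) for $y^*\in\partial_cf(K)$. By density and the boundedness of $K$, it holds for all $y^*\in\Gamma$. Theorem 5 then gives decomposability and the first equality.

It also gives $\operatorname{dom}f=K+\operatorname{dom}p$. Since $K$ is $\tau$-compact, $\operatorname{cl}\operatorname{dom}f=K+\operatorname{cl}\operatorname{dom}p$. The convex cone $\operatorname{cl}\operatorname{dom}p$ is therefore contained in $0^+(\operatorname{cl}\operatorname{dom}f)$, and the second equality follows. ∎

The next corollary extends the Lipschitz criterion of [13, Corollary 8] and identifies its constant.

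**Corollary 7.** *Let $X$ be reflexive, let $f:X\to\mathbb R$ be weakly lsc and bounded on bounded sets, and let $R\ge0$. Then $f$ is weakly M-decomposable with a compact component in $R\mathbb B\times\mathbb R$ if and only if*
$$\langle y^*-x^*,x\rangle\le R\|y^*-x^*\|\qquad\text{for all }(x,x^*)\in\operatorname{gph}\partial_Ff,\ y^*\in\partial_Ff(X).\tag{12}$$
*If $f$ is convex, (12) holds exactly when $f^*$ is $R$-Lipschitz on its domain.*

**Proof.** Inequality (12) is (4) for the weakly compact set $K=R\mathbb B$. So the first assertion follows from (ii) and (iii) of Theorem 5.

Let $f$ be convex. Under (12), each $y^*\in\operatorname{dom}f^*$ belongs to $\partial_cf(k)$ for some $k\in R\mathbb B$. Hence $f^*(y^*)-f^*(x^*)\le\langle y^*-x^*,k\rangle\le R\|y^*-x^*\|$ for all $x^*\in\operatorname{dom}f^*$. The converse follows from $\langle y^*-x^*,x\rangle\le f^*(y^*)-f^*(x^*)$ for $x^*\in\partial_cf(x)$. ∎

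In the following remarks we use the fact that (1) forces $k=x$ whenever $x^*$ is interior to $\partial f(X)$.

**Remark 8.** The conditions of [13] are not sufficient without convexity. On Euclidean $\mathbb R^2$, put $e:=(1,0)$, $K:=[-e,e]$ and
$$f(x):=\min\Big\{\|x-e\|,\ \|x+e\|,\ \sqrt{\|x\|^2+1/4}\Big\}.$$
This function is $1$-Lipschitz, majorizes $d_K$ and vanishes at $\pm e$. For $\|y^*\|\le1$ we have $f-y^*\ge-|\langle y^*,e\rangle|$, with equality at $e$ or $-e$. Hence
$$\partial_cf(K)=\partial_Ff(\mathbb R^2)=\operatorname{dom}f^*=\mathbb B,$$
and all three conditions of [13] hold. Near each point $(0,t)$, however, $f$ equals the third function in the minimum, whose gradient has norm less than $1$. So no bounded set satisfies (b), and $f$ is not M-decomposable.

**Remark 9.** The choice of subdifferential matters. The distance to $\{e,-e\}$ in $\mathbb R^2$ is M-decomposable. Its Clarke subdifferential has range $\mathbb B$ and contains the interior point $(0,t)/\sqrt{1+t^2}$ at $(0,t)$. Thus Theorem 5 is false for the Clarke subdifferential.

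For the norm topology, the Fréchet version of the equivalence (a) ⇔ (b) holds *only* in Asplund spaces. Indeed, any other Banach space has an equivalent norm $N$ that is nowhere Fréchet differentiable [3, Chapter I]. Then $f:=-N$ has no Fréchet subgradients and satisfies (b) vacuously. But $\operatorname{dom}f^*=\emptyset$, so $f$ is not M-decomposable, by (i) in setting (I).

**Remark 10.** The bound on function values cannot be replaced by a condition on $\partial f$ alone. Define $f_1,f_2$ on $\mathbb R$ by
$$f_1(0)=f_2(0)=0,\qquad f_1(1/j)=1,\qquad f_2(1/j)=j\qquad(j\ge1),$$
and by $+\infty$ elsewhere. Both have subdifferential $\mathbb R$ at every point of their common domain. By Theorem 5, $f_1$ is M-decomposable and $f_2$ is not. Since $f_2$ is bounded on $K=\{0,1\}$ and satisfies (4) for this set, convexity of $K$ is also needed in (iii).

**Remark 11.** The equality $\partial f(X)=\operatorname{dom}f^*$ does not suffice, even for Lipschitz convex functions on $\mathbb R^2$ with $\operatorname{dom}f^*$ compact. Put $u_j:=(\cos\frac1j,\sin\frac1j)$ and $\ell_j(y):=\varepsilon_j+j(\langle y,u_j\rangle-1)$. Take the numbers $\varepsilon_j\in(0,1)$ so small that the caps $\mathbb B\cap\{\ell_j\ge0\}$ are pairwise disjoint.

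Let $g:=\max\{0,\sup_j\ell_j\}$ on $\mathbb B$ and $g:=+\infty$ elsewhere. The supremum defining $g$ is attained at each point of $\mathbb B$, so $g$ is subdifferentiable there. Hence $f:=g^*$ is $1$-Lipschitz and $\partial_cf(\mathbb R^2)=\operatorname{dom}f^*=\mathbb B$. But $g$ has gradient $ju_j$ inside the $j$th cap, so $f$ is not M-decomposable, by Corollary 7. In particular, the sufficiency stated in Corollary 16 of the arXiv version of [12] needs an additional hypothesis.

## 4 Smallest compact components

Let $X=\mathbb R^n$, and let $\partial$ be the Fréchet or the limiting subdifferential. When the epigraph contains no line, only the subgradients in
$$\Omega:=\operatorname{int}\operatorname{co}\partial f(\mathbb R^n)$$
need to be examined. Put
$$E:=\{(x,f(x)):\partial f(x)\cap\Omega\ne\emptyset\}.$$
The next theorem is a nonconvex counterpart of the extreme point criterion of [8].

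**Theorem 12.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lsc, and assume that $\operatorname{epi}f$ contains no line. Then*
$$\operatorname{epi}f=\operatorname{cl}E+\operatorname{epi}p.\tag{13}$$
*Moreover, $f$ is M-decomposable if and only if $E$ is bounded. In that case the compact components are exactly the compact sets $C$ with $\operatorname{cl}E\subset C\subset\operatorname{epi}f$.*

**Proof.** Suppose that $\Omega$ is empty. Then $\langle\cdot,v\rangle$ has a constant value $\gamma$ on $\Gamma$ for some $v\ne0$. By Lemma 3, $\operatorname{epi}f$ contains a line of direction $(v,\gamma)$, which is excluded. So $\Omega\neq\emptyset$ and $p=\sigma_\Omega$.

Fix $x\in\operatorname{dom}f$ and consider the closed set
$$S:=\{z:f(z)+p(x-z)\le f(x)\}.$$
By Lemma 3, $S$ contains the segment $[x,z]$ whenever it contains $z$. If $S$ were unbounded, it would thus contain a ray $x-\mathbb R_+v$ with $v\ne0$. Then $p(v)$ would be finite and $f(x-tv)\le f(x)-tp(v)$ for $t\ge0$. Lemma 3 also gives $f(x+tv)\le f(x)+tp(v)$ for $t\ge0$, so the epigraph would contain a line. Hence $S$ lies in the interior of a closed ball $D$, and $x\in D$.

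Choose nonempty finite sets $A_1\subset A_2\subset\cdots\subset\Omega$ whose union is dense in $\Omega$, so that $\sigma_{A_j}\uparrow p$ pointwise. Let $z_j$ minimize $f+\sigma_{A_j}(x-\cdot)$ over $D$. Then
$$f(z_j)+\sigma_{A_i}(x-z_j)\le f(x)\qquad(i\le j).$$
As $f$ is bounded below on $D$, the sequence $(z_j,f(z_j))$ is bounded. Let a subsequence converge to $(z,\alpha)$. Letting $j\to\infty$ and then $i\to\infty$, we obtain
$$\alpha+p(x-z)\le f(x).\tag{14}$$

Since $f(z)\le\alpha$, we have $z\in S$. So $z_j$ is interior to $D$ for large $j$ in the subsequence. The set $\operatorname{co}A_j$ is a compact subset of the open set $\Omega$, so (P2) gives $(z_j,f(z_j))\in\operatorname{cl}E$ for these $j$. Therefore $(z,\alpha)\in\operatorname{cl}E$, and (14) proves the inclusion "$\subset$" in (13). Lemma 3 gives the opposite inclusion.

Now let $C$ be a compact component and let $x^*\in\partial f(x)\cap\Omega$. By (7), there is $(k,r)\in C$ such that $x^*$ maximizes $\langle\cdot,x-k\rangle$ over $\operatorname{co}\Gamma$ and $f(x)-r=\langle x^*,x-k\rangle$. Since $x^*$ is interior to $\operatorname{co}\Gamma$, this forces $k=x$ and $r=f(x)$. Hence $\operatorname{cl}E\subset C$.

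Conversely, (13) and Lemma 3 show that every compact set between $\operatorname{cl}E$ and $\operatorname{epi}f$ is a compact component. ∎

**Corollary 13.** *Let $f:\mathbb R^n\to\mathbb R$ be differentiable, with an epigraph that contains no line. Then $f$ is M-decomposable if and only if $\nabla f(x)$ lies on the boundary of $\operatorname{co}\nabla f(\mathbb R^n)$ for all $x$ outside some bounded set.*

**Proof.** Here $\partial_Ff=\{\nabla f\}$, and $f$ is bounded on bounded sets. Apply Theorem 12. ∎

**Remark 14.** The assumption on lines cannot be weakened to $\Omega\ne\emptyset$. For $f(x):=\min\{|x|,1+x\}$ on $\mathbb R$, one has $\Omega=(-1,1)$ and $E=\{(0,0)\}$. Yet $0\in\partial f(0)\setminus\operatorname{dom}f^*$, so $f$ is not M-decomposable, by Theorem 5(i).

The compact component in Theorem 12 is exact. For approximation of convex sets by Motzkin decomposable ones, see [4].
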